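# The Shortest Detectable Part: An Exact Boundary for Gaussian Cointegration Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample tests for cointegration are guaranteed to find episodes that cover a fixed share of the sample. We determine how short a detectable episode can be in a Gaussian model. There, $n$ random walks observed for $T$ periods error-correct for $L$ consecutive periods, with a stationary start, autoregressive root $\rho\in[1/2,1)$, and loadings of bounded relative size. The dates and the cointegrating vector are unknown. As $n+\log(T/L)\to\infty$, we obtain the minimax detection boundary with its exact constant, whatever the relative size of the two terms. For $\rho\to1$ it is
$$(1-\rho)L=2n(1+e^{h}),\qquad \sinh h-h=\log(T/L)/n .$$
This can exceed the sum of the separate costs of the two searches by 68%. An untrimmed test that uses no model parameter and no choice of regressand attains the boundary, provided $(1-\rho)L=o(T/\log^2T)$. The infimum Engle–Granger statistic, with a constant and no lags, does not. In an example where $\log T$ is a large multiple of $n$ and the trimming fits the episode, it is powerless for all $(1-\rho)L=o(n^{3/2})$, although the boundary is of order $n$.

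## 1. Introduction

Cointegration expresses the idea that trending series can be tied together by an equilibrium (Engle and Granger, 1987). Such a tie need not last. A policy regime or a physical mechanism may operate for a while and then stop, and a full-sample test can miss it.

Kvist and Vera-Valdés (2026) respond by minimizing the Engle–Granger [EG] statistic over windows, re-estimating the cointegrating vector in each. Their doubly-flexible statistic [GIEG] is consistent when the number of regressors is fixed and the episode covers at least a fraction $r_0$ of the sample. Their tables use $r_0=0.15$. Two questions remain. How much shorter could the episode be? And is a scan of window-specific regression residuals the right tool for short episodes?

In this paper, we answer both in a Gaussian error-correction model with $n$ series and one episode of length $L$, during which the equilibrium error is a stationary autoregression with root $\rho\in[1/2,1)$. We give an explicit length $L^*$, which depends on $n$, $\rho$ and $\Lambda=\log(T/L)$. As $n+\Lambda\to\infty$, no test is uniformly consistent below $L^*$, and one explicit test is uniformly consistent above it. The second statement needs bounded loadings and $(1-\rho)L$ slightly smaller in order than $T$.

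The main interest lies in how the two searches interact. For $\rho\to1$, the boundary for $(1-\rho)L$ is $4\Lambda$ when the search over dates dominates, and $4n$ when the search over cointegrating vectors dominates. In between, it is neither the maximum nor the sum of the two. At $\Lambda/n\approx0.63$ it is $1.68$ times the sum.

We then construct an example in which GIEG misses the boundary by an unbounded factor. The relation is the simplest one, $y_t=x_{1,t}+\dots+x_{N,t}+\mu+\varepsilon_t$, with $N$ growing slowly. The failure persists with exact critical values and with a search set that contains the episode itself.

The scope of these statements should be clear from the start. The lower bound carries over to every larger model, including those with short-run dynamics. The matching test is established only for the Gaussian first-order model. All results are asymptotic.

Section 2 explains the approach and its antecedents, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A and B.

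## 2. Methodology

Consider first a single window. If the cointegrating vector were known, the evidence for cointegration would be the log likelihood ratio of an autoregression against a random walk. With the vector unknown, we average that likelihood ratio over all directions. We show that, when the window does cointegrate, the logarithm of the average concentrates around an explicit number $K$. There are about $T/L$ disjoint places for the episode, so the boundary lies where $K=\log(T/L)$.

The difficulty is to find $K$. A second-moment calculation handles signals so weak that $K=0$. When $\Lambda$ is comparable to $n$, however, the boundary lies well inside the region where $K>0$, and there the second moment is dominated by rare samples.

We therefore weaken the likelihood by a factor $\tau<1$ until moments become reliable. We then return to $\tau=1$ using an approximate concavity of averages over the sphere. The slope at $\tau=1$ is known from Bayes' rule. It equals the slope at the largest reliable $\tau$, and this forces the curve between the two points to be a straight line.

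### 2.1. Relation to the Existing Literature

Three lines of work bear on the question.

The first concerns cointegration on subsamples. Besides Kvist and Vera-Valdés (2026), it includes Kim (2003), Davidson and Monticini (2010), and Martins and Rodrigues (2022), and, for a single series, Leybourne et al. (2007). These papers construct tests for segments that occupy fixed fractions of the sample. Dou et al. (2026) monitor two assets sequentially, with a known or previously estimated hedge ratio, and bound the detection delay optimally up to constants or logarithms.

The second concerns the detection of short segments. The penalty $\log(T/L)$ and the truncation argument for the lower bound are standard for shifts in the mean (Dümbgen and Spokoiny, 2001; Chan and Walther, 2013). The closest result for dependence is that of Arias-Castro et al. (2018), who find the boundary for an autoregressive segment in scalar white noise up to constants. Our problem adds an unknown direction of growing dimension, and we identify the constant.

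The third concerns high-dimensional tests. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study Johansen-type statistics on the full sample. The latter examine power by simulation and leave the theory under finite-rank alternatives open. Likelihood ratios averaged over a sphere are central to the analysis of spiked covariance matrices by Onatski et al. (2013), and Perry et al. (2018) bound their second moments. The variational formula behind our Lemma A.2 is due, in asymptotic form, to Guionnet and Maïda (2005). Their theorem assumes a bounded spectrum, which random walks do not provide, so we prove the version we need. Our use of Bayes' rule is known in that literature as the Nishimori identity.

## 3. Theoretical Establishment

Let $X_t=(y_t,x_t^\top)^\top\in\mathbb R^n$, $t=0,\dots,T$, where $n=N+1\ge2$ and $X_0$ is fixed. Let the $\eta_t$ be independent $N(0,\Omega)$ vectors with $\Omega$ positive definite. Under the null law $\mathbb P_0$, $\Delta X_t=\eta_t$ for all $t$.

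**Definition 1 (Cointegration episode).** Write $\theta=1-\rho$ and $b=(1,-\beta^\top)^\top$. The sample has an episode on $\mathcal S=\{s+1,\dots,s+L\}$ if
$$\Delta X_t=a\,\varepsilon_{t-1}\mathbf 1\{t\in\mathcal S\}+\eta_t,\qquad \varepsilon_t=b^\top X_t-\mu,\qquad b^\top a=-\theta .$$
Here $\varepsilon_s\sim N\big(0,\,b^\top\Omega b/(1-\rho^2)\big)$ is independent of the innovations, and $\mu=b^\top X_s-\varepsilon_s$.

Thus $\varepsilon_t$ is a stationary autoregression during the episode and a random walk elsewhere. The choice of $\mu$ means that the episode does not begin with a jump. Put
$$\kappa=\theta L,\qquad \Lambda=\log(T/L).$$
All parameters may depend on $T$.

**Assumption 1.**

1. $\rho\in[1/2,1)$.
2. $(a^\top\Omega^{-1}a)(b^\top\Omega b)\le C_0\theta^2$ for a fixed $C_0\ge1$.
3. $n+\Lambda\to\infty$.

The left side of part 2 is never below $\theta^2$, so this part bounds the loadings relative to the smallest ones that produce the root $\rho$. Let $\mathcal A$ be the set of laws in Definition 1 with given $(L,\rho,\Omega)$, as $(s,\beta,a)$ ranges over the values allowed by part 2.

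To define the boundary, let
$$\phi(x)=x-1-\log x,\qquad w(\omega)=2-2\cos\omega,\qquad f=\frac{w}{\rho w+\theta^2}.$$
The function $f$ is the normalized spectral density of $\Delta\varepsilon_t$ during the episode. For $\tau\in[0,1]$, set
$$D(\tau)=\frac1\pi\int_0^\pi\phi\big(\tau+(1-\tau)f\big)\,d\omega=\frac{(1-\tau)\theta}{2-\theta}-2\log\frac{\theta\sqrt\tau+\sqrt{4-4\tau\theta+\tau\theta^2}}{2}.\tag{1}$$
The boundary is
$$L^*=\inf_{0<\tau<1}\frac{n\,\phi(\tau)+2\Lambda}{D(\tau)}.\tag{2}$$

**Theorem 3.1 (Lower bound).** *Let Assumption 1 hold, fix $\epsilon\in(0,1)$, and suppose $L\le(1-\epsilon)L^*$. Let $\psi$ be any sequence of tests, possibly using $L$, $\rho$ and $\Omega$.*

1. *If $T/L\to\infty$, then $\inf_{P\in\mathcal A}\mathbb E_P\psi\le\mathbb E_0\psi+o(1)$.*
2. *If $T/L$ is bounded, then $\inf_{P\in\mathcal A}\mathbb E_P\psi\le C_\epsilon(\mathbb E_0\psi)^{1/2}$ for large $T$.*

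In either case, size cannot tend to zero while worst-case power tends to one.

We now construct a test that attains the boundary. Let $\Sigma_{m,\rho}$ be the covariance matrix of $m$ consecutive increments of a stationary first-order autoregression with root $\rho$ and unit innovation variance. Let $\hat\Omega=T^{-1}\sum_t\Delta X_t\Delta X_t^\top$. For a window of $m$ increments, stacked as the rows of $Y$, and a trial root $\rho'$, define
$$\hat A=\hat\Omega^{-1/2}Y^\top(\Sigma_{m,\rho'}^{-1}-I)\,Y\hat\Omega^{-1/2},\qquad 
\hat R=(\det\Sigma_{m,\rho'})^{-1/2}\int e^{-u^\top(\hat A+\gamma|\hat A|)u/2}\,du .$$
Here $du$ is the uniform probability on the unit sphere, $|\hat A|$ is the matrix absolute value, and the small margin $\gamma>0$ absorbs the error in $\hat\Omega$. The statistic is invariant to non-singular linear transformations of $X_t$.

A *candidate* consists of a power of two $\nu\le T$ and integers $i\ge0$, $l\ge1$ and $1\le j\le l\nu/2$, with $(i+l)\nu\le T$. Its window is $\{i\nu+1,\dots,(i+l)\nu\}$ and its trial root is $1-j/(l\nu)$. Its weight is
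$$\varpi=\frac\nu T\;p(l)\,p(j)\,p\big(1+\lfloor\log_2(T/\nu)\rfloor\big),\qquad p(l)=\frac1{l(l+1)} .$$
The weights sum to at most one. A candidate is *significant* if $\varpi\hat R\ge1/\alpha$, and the test rejects if some candidate is significant.

**Theorem 3.2 (Attainment).** *Let $\gamma\to0$ with $n=o(\gamma^2T)$.*

1. *Under the null, the test rejects with probability at most $\alpha+o(1)$, uniformly in $\Omega$.*
2. *Let Assumption 1 hold and fix $\epsilon>0$. Suppose $L\ge(1+\epsilon)L^*$, $\kappa=o(\gamma^2T)$ and $\log(1/\alpha)=o(n+\Lambda)$. Then, uniformly in $P\in\mathcal A$ and $\Omega$, the test rejects with probability tending to one. With probability at least $1-\alpha-o(1)$, every shortest significant window overlaps $\mathcal S$ and has length at most $L$.*

One may take $\gamma=1/\log T$. The boundary simplifies in three regimes.

**Corollary 3.1 (Closed forms).** *Let $\rho\in[1/2,1)$.*

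1. *If $\rho\to1$, then uniformly in $n$ and $\Lambda$,*
$$\theta L^*\sim2n(1+e^h),\qquad\text{where } h\ge0\text{ solves }\ \sinh h-h=\Lambda/n .$$
2. *If $n=o(\Lambda)$, then $L^*\sim2\Lambda\,\dfrac{1+\rho}{1-\rho}$.*
3. *If $\Lambda=o(n)$, then $L^*\sim n/B$, where $B=\dfrac{(1-\rho)(3-\rho^2)}{(1+\rho)^3}$.*

For fixed $N$ and $\rho$, the required length therefore falls from $r_0T$ to $2\frac{1+\rho}{1-\rho}\log T$, and no further. Table 1 evaluates part 1. Its last row compares the boundary with the sum of its two limiting forms.

**Table 1.** The boundary as $\rho\to1$.

| $\Lambda/n$ | 0 | 0.021 | 0.175 | 0.629 | 1.63 | 7.02 | 23.3 |
|---|---|---|---|---|---|---|---|
| $\theta L^*/n$ | 4 | 5.30 | 7.44 | 10.96 | 16.78 | 42.17 | 111.2 |
| $\theta L^*/(4n+4\Lambda)$ | 1 | 1.30 | 1.58 | 1.68 | 1.60 | 1.31 | 1.14 |

It remains to compare the boundary with the EG scan. In each window, regress $y_t$ on a constant and $x_t$, and compute the Dickey–Fuller $t$-statistic of the residuals without lags. Let $\textit{GIEG}(r_0)$ be the minimum of this statistic over all windows with at least $Tr_0$ increments.

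**Theorem 3.3 (Failure of the Engle–Granger scan).** *There is an absolute constant $C_1$ with the following property. Let $P$ be the law in Definition 1 with $\Omega=I$, $\beta=(1,\dots,1)^\top$, $a=-\theta b/n$, and any $s$. Suppose that $n\to\infty$ and*
$$C_1n\le\log T=o(n^2),\qquad n^2\le Tr_0\le L=e^{O(\sqrt n)},\qquad \kappa=o\big(n\sqrt{\log T}\big).$$
*Then, for every sequence of critical values $z$,*
$$P\{\textit{GIEG}(r_0)\le z\}\le\mathbb P_0\{\textit{GIEG}(r_0)\le z\}+o(1).$$

In this regime $\theta L^*\asymp\log T$. So there are episodes, longer than the boundary by any factor $o(n/\sqrt{\log T})$, that the test of Theorem 3.2 detects and GIEG does not. When $\log T\asymp n$, the factor can be any $o(\sqrt n)$.

The cause is the normalization. Least squares fixes the coefficient of $y_t$, which carries only a share $1/n$ of this relation. The fitted vector then fails to line up with the stationary direction.

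## 4. Conclusion

We have located the boundary between detectable and undetectable cointegration episodes in a Gaussian first-order model, with its exact constant. The cost of not knowing the dates and the cost of not knowing the vector combine through Equation (2). A normalization-free scan attains this boundary, whereas the EG scan can miss it by a power of the number of series.

Three restrictions apply. First, the lower bound uses episodes that start without a jump and in which every series may adjust. Knowing in advance that the regressors are weakly exogenous changes the problem, and we do not claim the same boundary there. Second, the attaining test assumes Gaussian innovations with constant covariance and no drift. Third, Theorem 3.3 concerns the statistic without lags and a growing number of regressors. It does not measure the loss in small systems.

## Appendix A. The Window Experiment, Supporting Lemmas, and Proofs

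Lemma A.1 collects deterministic facts about the autoregression. Lemma A.2 provides the concavity described in Section 2, and Lemma A.3 controls the weakened likelihood. Proposition A.1 combines them to evaluate the likelihood ratio of one window. Theorems 3.1 and 3.2 both follow from it.

The constants $c,C>0$ do not depend on $T$, $n$, $L$ or $\rho$. Limit statements may be checked along subsequences, so we assume that ratios such as $\kappa/n$ converge in $[0,\infty]$. We use three standard facts.

- **(F1)** The singular values of a $j\times l$ standard Gaussian matrix, $j\ge l$, lie within $\sqrt l+x$ of $\sqrt j$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For independent standard normal $z_i$ and $p_i\ge0$, we have $\sum p_iz_i^2\le2\sum p_i+3x\max p_i$ with probability at least $1-e^{-x}$ (Laurent and Massart, 2000). Also, $\mathbb P(|\chi_j^2/j-1|>\delta)\le2e^{-j\delta^2/8}$ for $\delta\le1$.
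- **(F3)** For symmetric $A$ and non-singular $S$, the $i$th eigenvalue of $SAS^\top$ equals that of $A$ times a number between the extreme eigenvalues of $SS^\top$ (Ostrowski's theorem; Horn and Johnson, 2013).

### A.1. The Window Experiment

Put $u=\Omega^{1/2}b/|\Omega^{1/2}b|$ and $Z_t=\varepsilon_t/|\Omega^{1/2}b|$. During the episode,
$$\Omega^{-1/2}\Delta X_t=e_t-\theta Z_{t-1}(u+v),\qquad v\perp u,\quad|v|^2\le C_0-1,\tag{A.1}$$
where $e_t$ is standard normal. The component along $u$ is $\Delta Z_t$. The components orthogonal to both $u$ and $v$ are white noise independent of $Z$. The sequence $(\theta Z_t)$ has spectral density at most one, so its covariance matrix is at most $I$.

Write $\Sigma=\Sigma_{L,\rho}$ and $Q=\Sigma^{-1}-I$, with eigenvalues $\sigma_k$ and $q_k=1/\sigma_k-1$. For $\tau\in[0,1]$, define
$$d_k=1-\sigma_k,\qquad d_k(\tau)=\frac{\tau q_k}{1+\tau q_k},\qquad g(\tau)=\sum_kd_k\,d_k(\tau).$$
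Note that $d_k(1)=d_k$.

Under $\mathbb P_\tau$, draw $u$ uniformly from the sphere. Then draw an $L\times n$ matrix $\Xi$ with $\Xi u\sim N(0,(I+\tau Q)^{-1})$ and with independent standard normal columns in the directions orthogonal to $u$. Thus $\mathbb P_0$ describes the whitened increments under the null, and $\mathbb P_1$ describes an episode with $v=0$. We allow $n=1$ here.

With $A=\Xi^\top Q\Xi$, the likelihood ratios against $\mathbb P_0$, given $u$ and averaged over $u$, are
$$\ell_{\tau,u}=\det(I+\tau Q)^{1/2}e^{-\tau u^\top Au/2},\qquad R_\tau=\int\ell_{\tau,u}\,du=\det(I+\tau Q)^{1/2}\,\Phi_A(\tau),$$
where $\Phi_A(\tau)=\int e^{-\tau u^\top Au/2}du$. By rotation invariance, the law of $R_\tau$ is the same for every fixed $u$. Finally, set
$$K=K(n,L,\rho)=\tfrac12\sup_{0<\tau\le1}\{LD(\tau)-n\phi(\tau)\}.$$

### A.2. Supporting Lemmas

**Lemma A.1 (The autoregression).** *Let $\rho\in[1/2,1)$.*

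*(a) $D$ is decreasing, and $D(\tau)=\theta(1-\sqrt\tau)^2\chi(\theta,\sqrt\tau)$ for a smooth positive function $\chi$ on $[0,1/2]\times[0,1]$ with $\chi(0,\cdot)=1/2$. Moreover, $D\le B\phi$, and $D(\tau)/\phi(\tau)\to B$ as $\tau\to1$. Consequently $\theta L^*\asymp n+\Lambda$.*

*(b) $q_k>-\theta$, $|d_k|<1$, $\det\Sigma\ge1$, and $\operatorname{tr}|Q|\le C(1+\kappa)^2$. In addition,*
$$\sum_k|d_k(\tau)|\le3\sqrt\tau\,\kappa,\qquad \sum_kd_k^2\le LB,\qquad \sum_k\phi(\sigma_k)\le LD(0).$$

*(c) Uniformly in $\tau\in[0,1]$, $\ \big|\sum_k\phi(\tau+(1-\tau)\sigma_k)-LD(\tau)\big|\le C\log(2+\kappa)$.*

*Proof.* *Step 1. Part (a).* The closed form in (1) follows from
$$\frac1\pi\int_0^\pi f=\frac2{2-\theta},\qquad \frac1\pi\int_0^\pi\log(x^2+yw)\,d\omega=2\log\frac{x+\sqrt{x^2+4y}}2 .$$
The autocovariances of $\Delta Z_t$ are $2/(1+\rho)$ at lag zero and $-\theta\rho^{j-1}/(1+\rho)$ at lag $j\ge1$. Parseval's identity gives $\pi^{-1}\int_0^\pi(1-f)^2=B$. Direct differentiation gives
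$$\frac{d}{d\tau}\phi\big(\tau+(1-\tau)\sigma\big)=\phi'(\tau)\,\frac{\tau(1-\sigma)^2}{\tau+(1-\tau)\sigma}.\tag{A.2}$$
The last fraction increases to $(1-\sigma)^2$ as $\tau\uparrow1$. This proves monotonicity and both comparisons with $B\phi$.

The closed form is analytic in $(\theta,\sqrt\tau)$ near the rectangle. It vanishes at $\theta=0$, and to second order at $\tau=1$, so $\chi$ is smooth. Expansion gives $\chi(0,\cdot)=1/2$ and $\chi(\theta,1)=2B/\theta$. At all other points $\chi>0$ by the integral formula. The order of $\theta L^*$ follows by using $\phi(\tau)\ge(1-\sqrt\tau)^2/2$ for the lower bound and $\tau=1/2$ for the upper bound.

*Step 2. Part (b).* The matrix $\Sigma$ is Toeplitz with symbol $f<1/\rho\le2$, which gives the first two bounds. Let $J$ be the strictly lower triangular matrix of ones. The increment vector $\zeta$ satisfies $(I+\theta J)\zeta=e-\theta Z_0\mathbf 1$, so $\Sigma^{-1}\preceq(I+\theta J)^\top(I+\theta J)$. Hence $\det\Sigma\ge1$ and $\operatorname{tr}Q\le\kappa^2/2$. It follows that $\operatorname{tr}|Q|\le\kappa^2/2+2\kappa$.

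Each $\sigma_k$ is the average of $f$ against the squared modulus of the Fourier transform of its eigenvector, and these weights sum to $L$. By Jensen's inequality, $\sum_k\varphi(\sigma_k)\le\frac L\pi\int_0^\pi\varphi(f)$ for every convex $\varphi$. This gives the last two bounds.

The positive part of $d_k(\tau)$ is also convex in $\sigma_k$, and $1/f-1\le\theta^2/w$. The positive parts therefore sum to at most
$$\frac L\pi\int_0^\pi\frac{\tau\theta^2}{w+\tau\theta^2}\,d\omega\le\frac{\sqrt\tau\,\kappa}2 .$$
Each negative part is at most $2\tau\theta$.

*Step 3. Part (c).* Let $\nabla$ be the $L\times(L+1)$ difference matrix. The inverse covariance matrix of $(Z_0,\dots,Z_L)$ equals $\rho\nabla^\top\nabla+\theta^2I$, except in its two corner entries. Hence $\Sigma$ differs by a matrix of rank at most two from
$$\nabla(\rho\nabla^\top\nabla+\theta^2I)^{-1}\nabla^\top,$$
whose eigenvalues are $f(\pi k/(L+1))$, $k=1,\dots,L$. Since $f$ is increasing, the counting function of the $\sigma_k$ is within $3$ of $L$ times the distribution function of $f$.

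The function $\sigma\mapsto\phi(\tau+(1-\tau)\sigma)$ has total variation at most $1+\log(1/\tau)$ on $[0,2]$. This proves the claim for $\tau\ge\tau_0=(2+\kappa)^{-2}$. For smaller $\tau$, both terms lie between their values at $\tau_0$ and $LD(0)$, by (A.2) and part (b). Finally, $LD(0)-LD(\tau_0)\le C$ by part (a). ∎

**Lemma A.2 (Approximate concavity).** *For every symmetric $n\times n$ matrix $A$, there is a concave function $\Psi$ on $(0,\infty)$ such that*
$$0\le\Psi(\tau)-\log\Phi_A(\tau)-\tfrac n2\log\tau\le Cn^{3/5},$$
*where $C$ is an absolute constant.*

*Proof.* *Step 1. An exact representation.* Let $\lambda_i$ be the eigenvalues of $A$, and take $\lambda<\min_i\lambda_i$. The direction of a $N(0,(A-\lambda I)^{-1})$ vector has density
$$\det(A-\lambda I)^{1/2}\{u^\top(A-\lambda I)u\}^{-n/2}$$
with respect to $du$. Changing to this measure gives
$$\log\Phi_A(\tau)+\tfrac n2\log\tau=\Big\{-\tfrac{\tau\lambda}2-\tfrac12\log\det(A-\lambda I)+\tfrac n2\log\tfrac ne\Big\}+\log\mathbb E\,e^{-n\phi(Y)/2}.$$
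Here the $z_i$ are independent standard normal, and
$$Y=\frac{n^{-1}\sum z_i^2}{\sum p_iz_i^2},\qquad p_i=\frac1{\tau(\lambda_i-\lambda)} .$$
Let $\Psi(\tau)$ be the infimum over $\lambda$ of the term in braces. It is an infimum of affine functions of $\tau$, hence concave. The first inequality holds because $\phi\ge0$.

*Step 2. The remainder.* Choose $\lambda$ so that $\sum p_i=1$, and put $\delta=n^{-1/5}$. At most $4/\delta^2$ of the $p_i$ exceed $\delta^2/4$. With probability at least $(c\delta)^{4/\delta^2}$, all the corresponding $z_i^2$ are within $\delta$ of one. The rest of $\sum p_iz_i^2$ is independent of these and has variance at most $\delta^2/2$. By Chebyshev's inequality,
$$\mathbb P\Big(\Big|\sum p_iz_i^2-1\Big|\le2\delta\Big)\ge\exp(-Cn^{2/5}\log n).$$
By (F2), the numerator of $Y$ is within $\delta$ of one except with probability $2e^{-n^{3/5}/8}$, which is much smaller for large $n$. On the intersection of the two events, $n\phi(Y)\le Cn^{3/5}$. This proves the second inequality for large $n$. For bounded $n$, use instead the event that every $z_i^2$ lies in $[1,2]$. ∎

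**Lemma A.3 (The weakened likelihood).** *Fix $\delta\in(0,1)$. Let $n\to\infty$, and let $\tau\in(0,1]$ be a sequence with $g(\tau)\le(1-\delta)n$. Then $\mathbb E_0R_1R_\tau\le C_\delta$ for large $n$, and $\log R_\tau=o_p(n+\kappa)$ under $\mathbb P_1$.*

*Proof.* *Step 1. Cross moments.* Let $\tau'\in\{\tau,1\}$ and $r=u^\top u'$. In the eigenbasis of $Q$ the rows of $\Xi$ are independent, and a Gaussian integral gives
$$\mathbb E_0\,\ell_{\tau',u}\,\ell_{\tau,u'}=\prod_k\{1-d_k(\tau')d_k(\tau)r^2\}^{-1/2}\le(1-r^2)^{-g(\tau)/2}.$$
The integral is finite because $q_k>-1/2$. The inequality is Bernoulli's, using $0\le d_k(\tau')d_k(\tau)\le d_kd_k(\tau)\le1$.

For uniform $u'$, the density of $r$ is at most $\sqrt n\,(1-r^2)^{(n-3)/2}$. For large $n$, its product with the bound above is at most $\sqrt n\,e^{-\delta nr^2/4}$. The integral of this function is at most $C_\delta$, and the part from $|r|>n^{-1/4}$ tends to zero. In particular $\mathbb E_1R_\tau=\mathbb E_0R_1R_\tau\le C_\delta$, which proves the upper bound on $\log R_\tau$.

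*Step 2. A lower bound under $\mathbb P_\tau$.* Since $R_\tau$ is the likelihood ratio of $\mathbb P_\tau$, we have $\mathbb P_\tau(R_\tau\le x)\le x$. Define the seminorm $\|z\|_*^2=\tau z^\top|Q|z$ and the set
$$\mathcal U=\{u':|u^\top u'|\le n^{-1/4},\ \|\Xi u'\|_*^2\le n^{1/8}\kappa\}.$$
By Step 1 with $\tau'=\tau$, directions that violate the first condition contribute $o_p(1)$ to $R_\tau$.

The measure $\ell_{\tau,u'}\,du'/R_\tau$ is the conditional law of $u$ given $\Xi$. The share of $R_\tau$ from directions that violate the second condition therefore has mean $\mathbb P_\tau(\|\Xi u\|_*^2>n^{1/8}\kappa)$. This is at most $3n^{-1/8}$, because $\mathbb E_\tau\|\Xi u\|_*^2=\sum|d_k(\tau)|\le3\kappa$. Hence
$$\log\int_{\mathcal U}\ell_{\tau,u'}\,du'\ge-O_p(1).$$

*Step 3. Transfer to $\mathbb P_1$.* Draw an independent $\zeta\sim N(0,\Sigma)$ and put $\Xi'=\Xi+(\zeta-\Xi u)u^\top$. This matrix has law $\mathbb P_1$, and $\mathbb E\|\zeta\|_*^2=\tau\sum|d_k|\le3\kappa$. With probability tending to one, both $\|\zeta\|_*^2$ and $\|\Xi u\|_*^2$ are at most $n^{1/8}\kappa$.

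On that event, every $u'\in\mathcal U$ satisfies $\|\Xi'u'-\Xi u'\|_*\le2n^{-1/4}(n^{1/8}\kappa)^{1/2}$. By Cauchy–Schwarz, replacing $\Xi$ with $\Xi'$ changes $\log\ell_{\tau,u'}$ by at most $4n^{-1/8}\kappa$. Thus $\log R_\tau\ge-O_p(1)-4n^{-1/8}\kappa$ under $\mathbb P_1$. ∎

### A.3. The Likelihood Ratio of One Window

**Proposition A.1 (Evidence in one window).** *Let $\rho\in[1/2,1)$ and $n+\kappa\to\infty$. Then, under $\mathbb P_1$,*
$$\log R_1=K+o_p(n+\kappa).$$

*Proof.* Define
$$H(\tau)=\tfrac n2\log\tau-\tfrac12\log\det(I+\tau Q),\qquad F(\tau)=H(\tau)-H(1)+(1-\tau)H'(1).$$
Here $H'(1)=\frac12(n-\sum d_k)$. Since $(1+\tau q_k)/(1+q_k)=\tau+(1-\tau)\sigma_k$, we obtain, using (A.2),
$$F(\tau)=\tfrac12\Big\{\sum_k\phi\big(\tau+(1-\tau)\sigma_k\big)-n\phi(\tau)\Big\},\qquad F'(\tau)=\frac{1-\tau}{2\tau}\{n-g(\tau)\}.$$
By Lemma A.1(c), $\sup F=K+O(\log(2+\kappa))$. By Lemma A.2, the concave function $\Psi$ satisfies
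$$\Psi(\tau)=\log R_\tau+H(\tau)+O(n^{3/5}),\qquad 0<\tau\le1 .$$

The function $g$ is continuous and increasing, with $g(0)=0$. Fix $\delta\in(0,1/2]$. If $n\to\infty$ and $g(1)\le(1-\delta)n$, then $\sup F=F(1)=0$, and Lemma A.3 with $\tau=1$ gives the claim. So whenever $n\to\infty$ below, we may assume that $g(\tau_2)=(1-\delta)n$ for some $\tau_2<1$. Lemma A.1(b) gives $\tau_2\ge(n/6\kappa)^2$.

*Step 1. The slope at one.* Let $\bar A=\mathbb E_1[u^\top Au\mid\Xi]$. Under $\mathbb P_1$, $u^\top Au$ is distributed as $\sum d_kz_k^2$. Conditioning reduces variance, so $\bar A=\sum d_k+O_p(\sqrt\kappa)$.

Jensen's inequality for the conditional law of $u$ gives $\log\Phi_A(1+\eta)\ge\log\Phi_A(1)-\eta\bar A/2$. With $\eta=n^{-1/5}$, Lemma A.2 then yields
$$\frac{\Psi(1+\eta)-\Psi(1)}{\eta}\ge\frac{n-\bar A}2-Cn^{4/5}=H'(1)-o_p(n+\kappa).$$
By concavity, the slope of $\Psi$ between $\tau$ and $1$ is at least this large. Hence, for any sequence $\tau\in(0,1)$,
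$$\log R_1\ge\log R_\tau+F(\tau)-o_p(n+\kappa).\tag{A.3}$$

*Step 2. Lower bound.* If $n\to\infty$, take $\tau=\tau_2$ in (A.3). Lemma A.3 gives $\log R_{\tau_2}=o_p(n+\kappa)$. We have $F'\ge0$ below $\tau_2$ and $F'\le\delta n/(2\tau)$ above it. Therefore
$$\sup F\le F(\tau_2)+\tfrac{\delta n}2\log(1/\tau_2)\le F(\tau_2)+6\delta\kappa .$$
Since $\delta$ is arbitrary, the lower bound follows.

If $n$ is bounded, take $\tau=\kappa^{-2}$. By Jensen's inequality and Lemma A.1(b),
$$\log R_\tau\ge\tfrac12\log\det(I+\tau Q)-\tfrac{\tau}{2n}\operatorname{tr}A\ge-O_p(1).$$
Also, $F(\tau)=\frac12LD(0)-O(\log\kappa)\ge K-o(\kappa)$.

*Step 3. Upper bound when $\kappa/n\to\infty$.* Since $\mathbb E_1[R_1/\ell_{1,u}]=1$, we always have
$$\log R_1\le\log\ell_{1,u}+O_p(1)\le\tfrac12LD(0)+O_p(1+\sqrt\kappa).\tag{A.4}$$
The second inequality holds because $\log\ell_{1,u}$ has mean $\frac12\sum\phi(\sigma_k)$ and variance $\frac12\sum d_k^2$. Taking $\tau=(n/\kappa)^2$ in the definition of $K$ shows that $K\ge\frac12LD(0)-o(\kappa)$.

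*Step 4. Upper bound when $\kappa\le Cn$.* Now $n\to\infty$ and $\tau_2\ge c$, with $c$ independent of $\delta$. Put $\tau_1=(1-\delta)\tau_2$. The identity $\tau d_k'(\tau)=d_k(\tau)\{1-d_k(\tau)\}$ gives $\tau g'\le2g$. Hence $g\ge(1-\delta)^3n$ and $F'\le C\delta n$ on $[\tau_1,\tau_2]$.

By Lemma A.3, $\Psi=H+o_p(n)$ at both $\tau_1$ and $\tau_2$. Since $H'=H'(1)+F'$, the slope of $\Psi$ between these points is at most $H'(1)+C\delta n+o_p(n)$. By concavity, the same bound holds for its slope between $\tau_2$ and $1$. Thus
$$\log R_1\le F(\tau_2)+C\delta n+o_p(n).$$
Since $\delta$ is arbitrary, the proof is complete. ∎

### A.4. Proofs of the Corollary and the First Two Theorems

*Proof of Corollary 3.1.* For part 2, $L^*\ge2\Lambda/D(0)$, and $D(0)=(1-\rho)/(1+\rho)$. For part 3, $L^*\ge n/B$ because $D\le B\phi$. The matching upper bounds follow by fixing $\tau$ close to $0$ or to $1$, respectively. Lemma A.1(a) makes these approximations uniform in $\rho$.

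For part 1, Lemma A.1(a) gives
$$\theta L^*\sim\inf_{0<x<1}\frac{2n\phi(x^2)+4\Lambda}{(1-x)^2}.$$
Take $h>0$ and $\kappa=2n(1+e^h)$. The function $\frac\kappa4(1-x)^2-\frac n2\phi(x^2)$ has derivative $n(1-x)(x^{-1}-e^h)$. Its maximum is therefore attained at $x=e^{-h}$, and equals $n(\sinh h-h)$. If this maximum equals $\Lambda$, the infimum equals $\kappa$. For $\Lambda=0$, the same calculation with $h=0$ and $x\uparrow1$ gives $4n$. ∎

*Proof of Theorem 3.1.* Place the episode uniformly on one of $M=\lfloor T/L\rfloor$ disjoint blocks. Draw $u$ uniformly, take $b$ proportional to $\Omega^{-1/2}u$, and set $a=-\theta\Omega b/(b^\top\Omega b)$. Almost surely $b$ can be normalized to have first entry one. These laws belong to $\mathcal A$ and have $v=0$. The likelihood ratio $\bar R$ of the mixture is, under $\mathbb P_0$, the average of $M$ independent copies of $R_1$. Moreover, $\inf_{\mathcal A}\mathbb E_P\psi\le\mathbb E_0\bar R\psi$.

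*Step 1. The case $\Lambda/n\to0$.* Here $n\to\infty$. By Corollary 3.1 and Lemma A.1(b), $g(1)\le LB\le(1-\epsilon/2)n$ eventually. Lemma A.3 gives $\mathbb E_0(\bar R-1)^2\le C_\epsilon/M$. Both claims follow by Cauchy–Schwarz. This case covers bounded $T/L$.

*Step 2. The case $\Lambda\ge cn$.* Here $\Lambda\to\infty$ and $\kappa\le C\Lambda$. The hypothesis says that $LD\le(1-\epsilon)(n\phi+2\Lambda)$ for every $\tau$, so $K\le(1-\epsilon)\Lambda$. Put $y=e^{(1-\epsilon/2)\Lambda}$. Then $\mathbb P_1(R_1>y)\to0$, by Proposition A.1, or by (A.4) if $n+\kappa$ is bounded. Truncating each copy of $R_1$ at $y$ gives
$$\mathbb E_0|\bar R-1|\le2\,\mathbb P_1(R_1>y)+(y/M)^{1/2}\to0 .\qquad∎$$

*Proof of Theorem 3.2.* *Step 1. The estimated covariance.* By (A.1), the $T\times n$ matrix of whitened increments is a standard Gaussian matrix plus a perturbation of norm $O_p(\sqrt\kappa)$. The perturbation is zero under the null. By (F1), the eigenvalues of $\Omega^{-1}\hat\Omega$ lie in $[1-\gamma,1+\gamma]$ with probability tending to one.

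On this event, compare each $\hat A$ with the matrix $A$ computed from the true $\Omega$, for the same window and trial root. By (F3), their ordered eigenvalues satisfy, for $\gamma\le1/2$,
$$\lambda_i\le\hat\lambda_i+\gamma|\hat\lambda_i|\le\lambda_i+4\gamma|\lambda_i| .\tag{A.5}$$
The first inequality gives $\hat R\le R_1$ for all candidates at once.

On a window without cointegration, $\mathbb ER_1=1$. The weights sum to at most one, so Markov's inequality shows that some such window is significant with probability at most $\alpha+o(1)$. This proves part 1. For part 2, it remains to find a significant window inside $\mathcal S$, along an arbitrary sequence of laws in $\mathcal A$.

*Step 2. The margin.* Lemma A.1(a) gives $\kappa\ge c(n+\Lambda)\to\infty$. It also shows that $\theta\phi/D$ is positive and uniformly continuous for $\theta\in[0,1/2]$ and $\tau\in[1/2,1]$. Since $D$ is decreasing, restricting (2) to $\tau\le1-\eta$ raises the infimum by a factor that tends to one as $\eta\to0$.

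So, for a fixed small $\eta$, some $\tau\le1-\eta$ satisfies $LD(\tau)\ge(1+\epsilon/2)\{n\phi(\tau)+2\Lambda\}$. At this point $LD(\tau)\ge c\kappa$. Therefore
$$K\ge\Lambda+c\kappa .\tag{A.6}$$

*Step 3. A candidate inside the episode.* Choose the power of two $\nu\in(1/(2\theta),1/\theta]$. The episode contains a candidate window of length $m=l\nu\ge L-2/\theta$. Take $j=\lfloor\theta m\rfloor$, $\theta'=j/m$ and $\rho'=1-\theta'$. Then $l\le2\kappa$, $j\le\kappa$ and $T/\nu\le2\kappa e^\Lambda$, so
$$\log(1/\varpi)\le\Lambda+O(\log\kappa).$$
Also $|\theta-\theta'|\le1/m$ and $|\kappa-j|\le3$. By the smoothness of $\chi$, it follows that $K(n-1,m,\rho')\ge K(n,L,\rho)-C$.

The Kullback–Leibler divergence between the stationary autoregressions with roots $\rho$ and $\rho'$ on this window is
$$\frac{m(\theta-\theta')^2}{2\theta(2-\theta)}+\frac12\,\phi\Big(\frac{\theta'(2-\theta')}{\theta(2-\theta)}\Big)=O(1/\kappa).$$
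Delete from the whitened increments the column in direction $v$, or in any direction orthogonal to $u$ if $v=0$. By (A.1) and Pinsker's inequality, the remaining matrix is within $o(1)$ in total variation of the episode law with parameters $(n-1,m,\rho')$ and a fixed direction $u$. Let $A'$ be the corresponding principal submatrix of $A$, and $R_1'$ its likelihood ratio. Proposition A.1 gives $\log R_1'\ge K-o_p(\kappa)$.

*Step 4. Restoring the deleted column.* Let $r$ be the coordinate of a uniform unit vector in the deleted direction. Averaging over the sign of $r$ removes the cross term, by Jensen's inequality. Since $\mathbb P(|r|\le x)\ge cx$ for $x\le1$,
$$\Phi_A(1)\ge\mathbb E\,e^{-r^2\|A\|}\;\Phi_{A'}(1)\ge c\,(1+\|A\|)^{-1/2}\,\Phi_{A'}(1).$$
Every column in (A.1) has covariance matrix at most $CI$. Hence $\mathbb E\|A\|\le Cn\operatorname{tr}|Q|\le C\kappa^3$, and $\log R_1\ge K-o_p(\kappa)$.

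*Step 5. From $R_1$ to $\hat R$.* Let $\lambda^-=\max(0,-\min_i\lambda_i)$. Since $Q\succeq-\theta'I$, we have $\lambda^-\le\theta'\|\Xi\|^2=O_p(\kappa)$. The right side of (A.5) is at most $(1+4\gamma)\lambda_i+8\gamma\lambda^-$.

With probability tending to one, $\Phi_A(1)\ge R_1\ge1$. Jensen's inequality then gives $\Phi_A(1+4\gamma)\ge\Phi_A(1)^{1+4\gamma}\ge\Phi_A(1)$. Thus $\log\hat R\ge\log R_1-4\gamma\lambda^-$. Together with (A.6) and Step 3, this yields
$$\log(\varpi\hat R)\ge c\kappa-o_p(\kappa),$$
which exceeds $\log(1/\alpha)$ with probability tending to one. ∎

## Appendix B. Proof for GIEG

We show that windows outside the episode reach $-c\sqrt{\log T}$ by chance, while windows that meet it stay above that level. The constants in this appendix are absolute, and $n$ is large. Here $u=b/\sqrt n$, $v=0$, and $\theta=\kappa/L\to0$. Write $\Pi=I-uu^\top$, and let $\iota$ be the first coordinate vector.

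For a window with $m$ increments, index the levels by $0,\dots,m$ and put
$$G=\sum_t(X_t-\bar X)(X_t-\bar X)^\top,\qquad S=\sum_t\Delta X_t\Delta X_t^\top .$$
The residual sum of squares and the fitted vector are
$$W=\min_{z^\top\iota=1}z^\top Gz=\frac1{\iota^\top G^{-1}\iota},\qquad \hat b=WG^{-1}\iota .$$
Note that $|\hat b|\ge1$. The residuals are $\hat\varepsilon_t=\hat b^\top(X_t-\bar X)$. With $V=\hat b^\top S\hat b$ and $U=\frac12(V+\hat\varepsilon_0^2-\hat\varepsilon_m^2)$, the statistic is
$$\textit{EG}=-\frac{U\sqrt{m-1}}{\{(W-\hat\varepsilon_m^2)V-U^2\}^{1/2}} .\tag{B.1}$$
It depends only on the increments in the window.

*Proof of Theorem 3.3.* *Step 1. Windows outside the episode.* Take a null window with $m=L$, and let $x=\frac14\log T=o(m)$. Consider the event $\sum_t(y_t-\bar y)^2\le m^2/x$.

If $y_t$ were a stationary autoregression with root $1-2x/m$, this event would have probability at least $1/2$, by Markov's inequality. By Lemma A.1(b), the increments of that process have Kullback–Leibler divergence at most $x$ from white noise. The data-processing inequality shows that the null probability of the event is at least $\frac14e^{-2x}=\frac14T^{-1/2}$.

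By (F1), $S\succeq(m/2)I$ except with probability $e^{-cm}=o(T^{-1/2})$. Time reversal preserves the null law and both events, and exchanges $\hat\varepsilon_0$ with $\hat\varepsilon_m$. So, with probability at least $T^{-1/2}/10$, both events hold and $U\ge V/2$. In that case $\textit{EG}<0$, and (B.1) gives
$$\textit{EG}^2\ge\frac{(m-1)V}{4W}\ge\frac x{10}.$$
There are $T^{1-o(1)}$ disjoint windows of this length outside $\mathcal S$. With probability tending to one, one of them has $\textit{EG}\le-(\log T/40)^{1/2}$.

*Step 2. Estimates for one window.* For any fixed window with $m\ge n^2/2$, the following hold with probability at least $1-e^{-cn}$:

- (a) $cmI\preceq S\preceq CmI$.
- (b) $|X_t-X_{t'}|^2\le Cm$ whenever $|t-t'|\le m/n$.
- (c) $W\le Cm^2/n$.
- (d) $G\succeq c(m^2/n)\Pi$. If the window misses $\mathcal S$, then $G\succeq c(m^2/n)I$.
- (e) $u^\top G^{-1}u\le C(n+\kappa)/m^2$.

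For (a), apply (F1) to the innovations. The vector of drift terms $\theta Z_{t-1}$ has covariance at most $I$ and trace at most $m\theta$, so its norm is $o(\sqrt m)$ by (F2).

For (b), apply Lévy's maximal inequality and (F2) to the cumulated innovations on $O(n)$ blocks of length about $m/n$. The drift cumulated over a stretch of length at most $m/n$ has variance at most $m/n$, and there are at most $L^2=e^{o(n)}$ distinct such sums.

For the remaining bounds, let $Y$ be the matrix of increments. Then
$$G=Y^\top(\nabla\nabla^\top)^{-1}Y=\sum_{k=1}^m\frac{\xi_k\xi_k^\top}{w_k},\qquad w_k=w\Big(\frac{\pi k}{m+1}\Big)\asymp\frac{k^2}{m^2},$$
where the $\xi_k$ are the rows of an orthogonal transform of $Y$. The columns orthogonal to $u$ remain standard Gaussian and independent of the column $u$.

For (c), write $\iota=n^{-1/2}u+(1-1/n)^{1/2}\iota'$, with $\iota'$ a unit vector orthogonal to $u$. Choose the shortest $z\perp u$ with $z^\top\iota=1$ and $\xi_k^\top z=0$ for $k\le n/2$. By (F1), $|z|\le C$. The variables $\xi_k^\top z/|z|$, $k>n/2$, are independent standard normal, so (F2) gives $z^\top Gz\le Cm^2/n$.

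For (d), keep only the terms $k\le4n$ and project off the column $u$. What remains is a $(4n-1)\times(n-1)$ standard Gaussian matrix, to which (F1) applies. If the window misses $\mathcal S$, apply (F1) to all $n$ columns.

For (e), note that $1/(u^\top G^{-1}u)=\min_{z^\top u=1}z^\top Gz$. Keep the first $j=\lceil12(n+\kappa)\rceil\le m$ terms, and project the column $u$ off the other $n-1$ columns. Since $\sum|d_k|\le3\kappa$, interlacing shows that the covariance matrix of this column has at most $6\kappa$ eigenvalues below $1/2$. After the projection, at least $j/2$ eigenvalues are at least $1/2$. By (F2) the squared length is at least $cj$, so the minimum is at least $cm^2/j$.

*Step 3. The fitted vector on short windows.* At most $20L^2$ windows of length $m\le4L$ meet $\mathcal S$. With probability tending to one, all the admissible ones satisfy (a)–(e). Applying (d) to the vector $G^{-1}u$, and then using (e), gives
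$$|\Pi G^{-1}u|^2\le\frac{Cn(n+\kappa)}{m^4}.$$
The law of the increments is invariant under rotations that fix $u$, so the direction of $\Pi G^{-1}u$ is uniform in $u^\perp$. Except with probability $L^{-3}$ per window,
$$(\iota'^\top G^{-1}u)^2\le\frac{C\log L}{n}\,|\Pi G^{-1}u|^2 .$$
Now $u^\top\hat b=W\{n^{-1/2}u^\top G^{-1}u+(1-1/n)^{1/2}\iota'^\top G^{-1}u\}$, and $|\Pi\hat b|^2\le CnW/m^2$ by (d). Using (c) and (e), we obtain
$$\frac{m^2|\hat b|^2}{W}\le C\Gamma,\qquad \Gamma=n+\frac{\kappa^2}{n^2}+\frac{\kappa\log L}{n}=n+o(\log T).\tag{B.2}$$

*Step 4. Long windows.* Suppose that a window meets $\mathcal S$ and has length $m>4L$, with $2^i\le m<2^{i+1}$. It lies inside the interval obtained by extending $\mathcal S$ by $2^{i+1}$ on each side, within the sample. That interval has length at most $5m$. The window also contains one of the two intervals of length $2^{i-2}$ adjacent to $\mathcal S$.

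There are $O(\log T)=e^{o(n)}$ such reference intervals, so all of them satisfy Step 2 with probability tending to one. The quantities $S$, $G$ and $W$ increase with the window. Hence every long window that meets $\mathcal S$ satisfies (a), (b), (c) and $G\succeq c(m^2/n)I$. The last bound implies (B.2).

*Step 5. The statistic.* Take any admissible window that meets $\mathcal S$. Compare $\hat\varepsilon_0$ with the residuals at the $\lfloor m/n\rfloor+1$ nearest dates, and average. By (b) and (c),
$$\hat\varepsilon_0^2\le2nW/m+Cm|\hat b|^2\le Cm|\hat b|^2 ,$$
and the same holds for $\hat\varepsilon_m^2$. By (a), $V\asymp m|\hat b|^2$, so $|U|\le Cm|\hat b|^2$. By (B.2), $m|\hat b|^2/W\le C\Gamma/m\to0$. Substituting in (B.1) gives $\textit{EG}^2\le C\Gamma$.

If $C_1$ is large enough, then eventually $C\Gamma<\log T/40$. By Step 1, with $P$-probability tending to one, $\textit{GIEG}(r_0)$ equals the minimum of $\textit{EG}$ over the admissible windows that miss $\mathcal S$. That minimum has the same law under $P$ and $\mathbb P_0$, and it is never smaller than $\textit{GIEG}(r_0)$. The claim follows. ∎
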